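# A Dimension-Free Transfer Principle for Change Point Detection and Identification in Gaussian-Design Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare change point inference in linear models with change point inference for Gaussian mean vectors. The design is Gaussian with known covariance and the responses have bounded scale. There is no condition on dimension or sparsity. We prove that every bounded statistic of the mean model has a regression counterpart with the same expectation and no larger variance, at all parameter values simultaneously, after a constant change of noise level. For Gaussian errors and bounded signal-to-noise ratio, we prove a converse up to a small additive error. The converse costs a constant factor when the standardized parameters lie in a small fixed ball and the number of changes is bounded. In general it costs a factor $\log n$ in noise variance, and this order cannot be improved. If the ball shrinks and the number of changes stays bounded, both factors tend to one. The comparison covers detection, localization, selection of the changed coordinates and estimation of bounded functionals, over arbitrary parameter classes. The transferred procedures are not claimed to be computationally efficient.

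## 1 Introduction

Regression coefficients often vary along the order in which the data are arranged. We consider independent observations

$$Y_i=X_i^\top\beta_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^p$ and $p$ may far exceed $n$. In the single change point model, $\beta_i=\beta^{(1)}$ for $i\le k_*$ and $\beta_i=\beta^{(2)}$ afterwards. Given a subgroup $\mathcal G\subset\{1,\dots,p\}$, one asks whether its coefficients change, when they change, and which of them change.

Liu, Zhang and Liu (2024) address the first two questions with a process of de-biased lasso estimators. Its leading term is a partial sum process of the kind used for mean vectors (Jirak, 2015). Their approximation concerns one statistic and requires sparsity $o(\sqrt n/\log(pn))$. It suggests a broader question: *can everything that is possible for mean vectors be done in regression, and conversely?*

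So far the two problems have been studied separately. For mean vectors, see Wang and Samworth (2018) and the exact detection rates of Liu, Gao and Samworth (2021). For sparse regression, see Lee, Seo and Shin (2016), Rinaldo et al. (2021) and Xu et al. (2024). Gao and Wang (2022) and Cho, Kley and Li (2025) allow dense coefficients. The closest work is Cho and Li (2026). For one change with a given sparsity, they recover the mean-vector detection rate up to logarithmic factors. Their lower bound requires that rate to be at most $n^\nu$ with $\nu<1/2$. Without change points, Ingster, Tsybakov and Verzelen (2010) found a similar agreement for sparse signal detection. Each of these results treats a particular task and a particular class.

The usual route to a general comparison is Le Cam's asymptotic equivalence (Brown and Low, 1996; Meister, 2011). Those results rely on smoothness conditions that make the effective dimension small. We use a weaker comparison that needs no such condition. For Gaussian design with known covariance, our contributions are the following.

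1. **From means to regression** (Theorem 3.1). For bounded coefficients and sub-Gaussian errors, any bounded statistic of the mean model can be converted to a regression statistic. The bias is preserved and the variance does not increase. The noise levels differ by a universal constant.
2. **From regression to means** (Theorem 3.2). For Gaussian errors and bounded signal-to-noise ratio, the reverse conversion holds up to an additive error. With $m$ changes and standardized parameters in a small ball, the noise variances differ by a factor $O(\log(2+m))$ for any fixed additive error. In general they differ by $O(\log n)$, which is unavoidable (Proposition 3.4).
3. **Minimax theory** (Corollary 3.3). These bounds compare the minimax risks over every class. When the ball shrinks and the sum of squared jumps tends to zero, the noise levels agree to first order, so sharp thresholds also transfer.

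The conversions do not depend on the true parameter. They therefore preserve adaptivity and apply to composite null hypotheses, including the subgroup null with changes outside $\mathcal G$.

Several ingredients have a history. Comparing experiments through variances of unbiased estimators is classical (Torgersen, 1991), and is related to the $\chi^2$ description of the "less noisy" order (Makur and Polyanskiy, 2018). Lou, Bresler and Pananjady (2024) use signed kernels to construct reductions between models. Hermite estimators and moment matching appear in Cai and Low (2011), and Hermite cross-moments are used for mixtures of regressions by Sedghi, Janzamin and Anandkumar (2016). Our variance lower bound is of the type of Bhattacharyya (1946), and our queueing bound is that of Kingman (1964). To our knowledge, the dimension-free comparison of the two models is new.

Section 2 gives the constructions, Section 3 the main results, and Section 4 an application. All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor. The constants $c,C>0$ are universal unless stated otherwise. Throughout, $n\ge2$.

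## 2 Methodology

### 2.1 The companion mean model

Let $X_i\sim N(0,\Sigma)$. Fix a known vector $\beta^0$, for example zero, and a known scale $\Psi>0$. Put

$$x_i=\Sigma^{-1/2}X_i,\qquad y_i=\frac{Y_i-X_i^\top\beta^0}{\Psi},\qquad b_i=\frac{\Sigma^{1/2}(\beta_i-\beta^0)}{\Psi}.$$

Then $y_i=x_i^\top b_i+\epsilon_i/\Psi$. Let $\nu_i=(\operatorname{Var}y_i-1)/\sqrt2$ and $\theta_i=(b_i,\nu_i)\in\mathbb R^{p+1}$. For centered Gaussian errors, $W_i=(x_i,y_i)$ has law $P_{\theta_i}$, where

$$P_\theta=N(0,I+A(\theta)),\qquad A(b,\nu)=\begin{pmatrix}0&b\\ b^\top&\sqrt2\,\nu\end{pmatrix},\qquad \|A(\theta)\|=\sqrt2\,\|\theta\|.\tag{2.1}$$

The *companion model* with noise level $\tau$ is

$$V_i=\theta_i+\tau Z_i,\qquad Z_i\overset{iid}{\sim}N(0,I_{p+1}),\qquad i=1,\dots,n.\tag{2.2}$$

The *reduced companion model* keeps only the first $p$ coordinates. It amounts to observing each $\beta_i$ with $N(0,\tau^2\Psi^2\Sigma^{-1})$ noise. The last coordinate of (2.2) carries the information in the variance of the response, which matters when the error variance is known or constant.

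### 2.2 De-biasing to all orders

Let $\mathrm{He}_j$ be the monic Hermite polynomials, and put $\mathrm{He}_\alpha(x)=\prod_j\mathrm{He}_{\alpha_j}(x_j)$. Define a linear map $\mathcal S$ from polynomials in $\theta$ to polynomials in $W=(x,y)$ by

$$\mathcal S(b^\alpha\nu^l)=\frac{2^{l/2}\,l!}{(|\alpha|+2l)!}\,\mathrm{He}_\alpha(x)\,\mathrm{He}_{|\alpha|+2l}(y).\tag{2.3}$$

We show that $\mathcal Sf$ is unbiased for $f(\theta)$. For $f(\theta)=b$ it equals $xy$. In the original coordinates this is $\beta^0+\Sigma^{-1}X(Y-X^\top\beta^0)$, the usual one-step de-biased estimator.

A polynomial statistic $F(V_1,\dots,V_n)$ has a polynomial expectation $f(\theta_1,\dots,\theta_n)$. We obtain its regression counterpart by applying $\mathcal S$ to each argument $\theta_i$, using the observation $W_i$. General statistics are handled by polynomial approximation.

### 2.3 The reverse construction

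For a polynomial $g$, let $\mathcal U_\tau g(v)=\mathbb E\,g(v+\mathrm i\tau Z')$, where $Z'$ is standard normal and $\mathrm i=\sqrt{-1}$. This is the unbiased estimator of $g(\theta)$ from $N(\theta,\tau^2I)$. In high degrees its variance is too large to match regression, so we give each observation a random precision.

For a constant $\kappa>0$, the *weighted model* observes

$$w\sim\chi_1^2,\qquad V=\theta+(\kappa w)^{-1/2}Z,\tag{2.4}$$

with $Z$ standard normal and independent of $w$. Let $\mu_k=\mathbb Ew^k=(2k-1)!!$. If $g^{(k)}$ is the homogeneous part of $g$ of degree $k$, define

$$\mathcal Rg=\sum_k\frac{w^k}{\mu_k}\,\mathcal U_{(\kappa w)^{-1/2}}\,g^{(k)}(V).\tag{2.5}$$

A regression statistic with values in a closed convex set $\mathcal K$ is converted as follows.

**Step 1:** Apply $\mathcal R$ to each argument of its expectation, again using polynomial approximation.

**Step 2:** Simulate the weighted model approximately from (2.2). An observation that needs extra precision borrows it from its neighbours in time (Lemma B.5).

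**Step 3:** Evaluate the statistic of Step 1 on the simulated data, project onto $\mathcal K$, and average over the simulation.

### 2.4 Detection and identification

The maps above are linear but not positive, so they are suited to squared error. They also cover any finite decision problem whose loss has the form $\ell(a,a')=\|\Phi(a)-\Phi(a')\|^2$.

| Task | Loss | Embedding $\Phi$ |
|---|---|---|
| Detection, or exact recovery of the changed set | $\mathbf 1\{a\ne a'\}$ | $e_a/\sqrt2$ |
| Selection of changed coordinates in $\mathcal G$ | $\#(S\triangle S')/\#\mathcal G$ | $\mathbf 1_S/\sqrt{\#\mathcal G}$ |
| Localization at an integer scale $h$ | $\min(\lvert k-k'\rvert/h,1)$ | $\mathbf 1_{(k,k+h]}/\sqrt{2h}$ |

Given a decision rule $\hat a$, we convert the statistic $\Phi(\hat a)$ and choose the decision whose embedding is nearest to the result. By the triangle inequality, this rounding multiplies the risk by at most four.

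## 3 Theoretical properties

### 3.1 Basic assumptions

**Assumption (A.1).** The $X_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ known and positive definite. The errors are independent of each other and of the design.

**Assumption (A.2).** For all $i$, $\|b_i\|\le1$ and $(\mathbb E|\epsilon_i|^q)^{1/q}\le\Psi\sqrt q$ for every $q\ge2$.

**Assumption (A.3).** For all $i$, $\epsilon_i\sim N(0,\sigma_i^2)$ and $\|\theta_i\|\le r$, where $0<r<1/\sqrt2$.

Assumptions (A.2) and (A.3) are used separately. Under (A.2), the error laws may be unknown and may vary with $i$.

Assumption (A.3) covers every bounded signal-to-noise ratio. Indeed, $2\|\theta_i\|^2=1-2\sigma_i^2/\Psi^2+(\operatorname{Var}y_i)^2$. If $\sigma_i\ge\sigma_0$ and $\operatorname{Var}(Y_i-X_i^\top\beta^0)\le v_0$, then $\Psi=v_0/\sigma_0$ gives $2\|\theta_i\|^2\le1-\sigma_0^4/v_0^2$.

A small $r$ means that the coefficients are close to $\beta^0$ relative to the noise, and that the $\sigma_i$ are close to $\Psi$. This is the situation after centering at a good independent pilot estimate when the jumps are small.

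For a path $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, define

$$Q(\boldsymbol\theta)=\sum_{i<n}\|\theta_{i+1}-\theta_i\|^2.$$

Under (A.3), a path with $m$ change points has $Q\le4mr^2$.

### 3.2 Main results

#### 3.2.1 From mean vectors to linear models

**Theorem 3.1.** *Suppose (A.1) holds, and consider either of the following settings.*

*(i) Assumption (A.2) and the reduced companion model with $\tau=23$.*

*(ii) Assumption (A.3) and the companion model with $\tau^2=1+Cr/\sqrt{1-2r^2}$.*

*For every bounded $\mathbb R^N$-valued statistic $F$ of that model, there is a statistic $F^\flat$ of the regression data such that*

$$\mathbb EF^\flat=\mathbb EF,\qquad \mathbb E\|F^\flat-a\|^2\le\mathbb E\|F-a\|^2$$

*for all $a\in\mathbb R^N$ and all paths and error laws allowed by the assumptions.*

#### 3.2.2 From linear models to mean vectors

**Theorem 3.2.** *Suppose (A.1) and (A.3) hold. Let $\mathcal K\subset\mathbb R^N$ be closed and convex, with diameter at most one. For every $\mathcal K$-valued statistic $F$ of the regression data, there is a $\mathcal K$-valued statistic $F^\sharp$ of the companion model such that*

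$$(\mathbb E\|F^\sharp-a\|^2)^{1/2}\le(\mathbb E\|F-a\|^2)^{1/2}+\Delta$$

*for all $a\in\mathcal K$ and all paths allowed by (A.3). Here $\tau$ and $\Delta$ may be chosen in either of two ways.*

*(i) If $r\le1/200$, then for any $u>0$ one may take $\tau^{-2}=(1+Cr^{1/3})(1+2u)$ and*

$$\Delta^2=C(1\wedge u)^{-7}e^{-u/8}\,Q(\boldsymbol\theta)+2e^{-n(u\wedge u^2)/4}.\tag{3.1}$$

*(ii) For any $r<1/\sqrt2$, one may take $\tau^{-2}=C_r\log n$ and $\Delta=1/n$, where $C_r$ depends only on $r$.*

#### 3.2.3 Minimax risks

Let $\mathcal P$ be any set of paths satisfying (A.3), and let $\psi:\mathcal P\to\mathcal K$ be any target. Let $R_{\rm reg}$ and $R(\tau)$ denote

$$\inf_F\sup_{\boldsymbol\theta\in\mathcal P}\big(\mathbb E\|F-\psi(\boldsymbol\theta)\|^2\big)^{1/2}$$

in models (1.1) and (2.2), respectively. Put $\bar Q=\sup_{\mathcal P}Q$.

**Corollary 3.3.** *Suppose (A.1) and (A.3) hold, with $\mathcal K$ as in Theorem 3.2.*

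*(a) If $r\le1/200$, then for every $\alpha\in(0,1)$,*

$$R\Big(c\big/\sqrt{\log((2+\bar Q)/\alpha)}\Big)-\alpha\le R_{\rm reg}\le R(C).$$

*(b) Along any sequence of problems with $n\to\infty$, $r\to0$ and $\bar Q\to0$, there are $\eta_n\to0$ such that*

$$R(1-\eta_n)-\eta_n\le R_{\rm reg}\le R(1+\eta_n).$$

*(c) For any $r<1/\sqrt2$, with constants depending only on $r$,*

$$R(c_r/\sqrt{\log n})-1/n\le R_{\rm reg}\le R(C_r).$$

*None of these statements restricts $p$.*

For a testing problem, take $\psi\in\{0,1\}$ and $\mathcal K=[0,1]$. Let $\mathcal E$ be the smallest possible sum of the worst-case type I and type II errors. In either model, the corresponding risk $R$ satisfies

$$R^2\le\mathcal E\le2R,\qquad R^2\le\tfrac14-\tfrac1{16}(1-\mathcal E)^2.\tag{3.2}$$

Thus $\mathcal E\to0$ exactly when $R\to0$, and $\mathcal E\to1$ exactly when $R\to1/2$. Under the conditions of part (b), a sharp threshold in the noise level for the mean model is therefore a sharp threshold for regression, with the same constant. Both hypotheses may be arbitrary composite sets.

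**Remark.** If there are no change points, then $Q=0$ and (2.2) reduces to one observation $\theta+\tau Z/\sqrt n$. For $r\le1/200$, Theorems 3.1 and 3.2 then compare ordinary regression with the Gaussian sequence model in any dimension, with an additive error exponentially small in $n$.

The logarithmic factors in parts (a) and (c) cannot be replaced by factors of smaller order.

**Proposition 3.4.** *Let $p=1$ and fix $r\in(0,1/2]$. There are $c_r>0$ and, for each large $n$, two disjoint sets of paths satisfying (A.3) with the following property. For testing one set against the other, $\mathcal E\to0$ in the regression model, whereas $\mathcal E\to1$ in the companion model with $\tau^{-2}=c_r\log n$.*

## 4 Application to sparse changes in a subgroup

Take $\beta^0=0$, and put $g=|\mathcal G|$ and $\Omega=(\Sigma^{-1})_{\mathcal G\mathcal G}$. The null hypothesis $H_{0,\mathcal G}$ states that $\beta_{i,\mathcal G}$ is constant in $i$. The alternative $H_{1,\mathcal G}(s,\rho)$ states that it has a single jump $\delta$, at some time $k$, with

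$$\|\Omega^{-1/2}\delta\|_0\le s,\qquad \frac{k(n-k)}n\|\Omega^{-1/2}\delta\|^2\ge\rho^2\Psi^2.$$

Under both hypotheses, the other coefficients and the error laws may vary with $i$ in any way allowed by (A.2). For $1\le s\le g$ and $L=\log\log(8n)$, define

$$\Lambda(g,n,s)=\begin{cases}\sqrt{gL},&s\ge\sqrt{gL},\\ s\log(egL/s^2)\vee L,&s<\sqrt{gL}.\end{cases}$$

**Corollary 4.1.** *Suppose (A.1) and (A.2) hold, and fix $\alpha\in(0,1)$.*

*(i) One test, not depending on $s$, has total error at most $\alpha$ whenever $\rho^2\ge C_\alpha\Lambda(g,n,s)$.*

*(ii) Fix $\zeta\in(0,1)$. If $\Lambda(g,n,s)\le n^{1-\zeta}$, $n\ge n_0(\alpha,\zeta)$ and $0<\rho^2\le c_{\alpha,\zeta}\Lambda(g,n,s)$, then every test has total error at least $1-\alpha$.*

For $\mathcal G=\{1,\dots,p\}$ and known $\Sigma$, part (i) removes the logarithmic gap in the sparse upper bound of Cho and Li (2026). Their test, unlike ours, is computationally efficient. Part (ii) reaches dense changes with $p$ much larger than $n$. It uses the freedom of the error variance to change, whereas their lower bound holds with constant error variance.

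## 5 Conclusions

For Gaussian design with known covariance, and within the parameter ranges above, change point problems in regression can be solved by studying mean vectors. The comparison holds procedure by procedure and does not depend on the dimension.

Theorem 3.1 needs a known $\Sigma$: with unknown $\Sigma$, even a single coefficient can be harder to infer (Cai and Guo, 2017). Lower bounds obtained from Theorem 3.2 remain valid when $\Sigma$ is unknown. We do not assert equivalence in Le Cam's sense. We also leave open whether the conversions can be computed efficiently, and whether Theorem 3.2(i) has a constant-factor version for all $r<1/\sqrt2$.

## References

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24.

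Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

Cho, H. and Li, H. (2026). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Gao, F. and Wang, T. (2022). Sparse change detection in high-dimensional linear regression. arXiv:2208.06326.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

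Jirak, M. (2015). Uniform change point tests in high dimension. *Ann. Statist.* 43.

Kingman, J. F. C. (1964). A martingale inequality in the theory of queues. *Proc. Cambridge Philos. Soc.* 60.

Lee, S., Seo, M. H. and Shin, Y. (2016). The lasso for high dimensional regression with a possible change point. *J. R. Stat. Soc. B* 78.

Liu, B., Zhang, X. and Liu, Y. (2024). Simultaneous change point detection and identification for high dimensional linear models. arXiv:2401.08173.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49. Numbering follows arXiv:1907.10012.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv preprint.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64.

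Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Ann. Statist.* 39.

Rinaldo, A., Wang, D., Wen, Q., Willett, R. and Yu, Y. (2021). Localizing changes in high-dimensional regression models. *AISTATS.*

Sedghi, H., Janzamin, M. and Anandkumar, A. (2016). Provable tensor methods for learning mixtures of generalized linear models. *AISTATS.*

Torgersen, E. (1991). *Comparison of Statistical Experiments.* Cambridge University Press.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. B* 80.

Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *Ann. Statist.* 52.

# Appendix

## A Some notations

For a polynomial $f$, define symmetric tensors $f_{\theta,m}$ by

$$f(\theta+h)=\sum_m\langle f_{\theta,m},h^{\otimes m}\rangle.$$

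For a symmetric $m$-tensor $t$, let $t[\theta^j]$ be its contraction with $j$ copies of $\theta$. Then

$$\langle t,(z-\theta)^{\otimes m}\rangle=\sum_{k=0}^m(-1)^{m-k}\binom mk\langle t[\theta^{m-k}],z^{\otimes k}\rangle,\qquad \|t[\theta^j]\|\le\|\theta\|^j\|t\|.\tag{S.1}$$

The tensor of a monomial $z^\alpha$ has squared norm $\alpha!/|\alpha|!$. Tensors of distinct monomials are orthogonal.

Let $H_m(z)=\mathbb E(z+\mathrm iZ')^{\otimes m}$ be the Hermite tensors. For standard normal $Z$, the variables $\langle t,H_m(Z)\rangle$ of different degrees are orthogonal, and

$$\|\langle t,H_m(Z)\rangle\|_{L^2}=\sqrt{m!}\,\|t\|,\qquad \|\langle t,H_m(Z)\rangle\|_{L^4}\le3^{m/2}\sqrt{m!}\,\|t\|.\tag{S.2}$$

The inequality is Gaussian hypercontractivity (Janson, 1997, Chapter 5). Taylor expansion gives

$$\mathcal U_\tau f(\theta+\tau Z)=\sum_m\tau^m\langle f_{\theta,m},H_m(Z)\rangle.\tag{S.3}$$

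If $F$ is a polynomial and $f(\theta)=\mathbb EF(\theta+\tau Z)$, then $F=\mathcal U_\tau f$. Hence

$$\operatorname{Var}F(\theta+\tau Z)=\sum_{m\ge1}\tau^{2m}m!\,\|f_{\theta,m}\|^2.\tag{S.4}$$

## B Useful lemmas

**Lemma B.1.** *Let $(\mathsf P_t)$ and $(\mathsf Q_t)$ be families of probability laws. Suppose $\mathsf P_t\le K\mathsf G$ for all $t$, for one Gaussian law $\mathsf G$ and some finite $K$. Let $T$ be a linear map from polynomials to measurable functions, with $T1=1$ and*

$$\|TF\|_{L^2(\mathsf Q_t)}\le M\|F\|_{L^2(\mathsf P_t)}\quad\text{for all }t\text{ and all polynomials }F.$$

*For every bounded $\mathbb R^N$-valued statistic $F$ of $n$ observations, there is a statistic $\tilde F$ such that*

$$\|\tilde F-a\|_{L^2(\otimes_i\mathsf Q_{t_i})}\le M^n\|F-a\|_{L^2(\otimes_i\mathsf P_{t_i})}$$

*for all $a,t_1,\dots,t_n$. If $T$ preserves expectations, then $\mathbb E\tilde F=\mathbb EF$.*

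**Lemma B.2.** *In either setting of Theorem 3.1, every polynomial $f$ satisfies*

$$\mathbb E\,\mathcal Sf=f(\theta),\qquad\operatorname{Var}(\mathcal Sf)\le\sum_{m\ge1}\tau^{2m}m!\,\|f_{\theta,m}\|^2.$$

*In setting (i), $f$ depends only on $b$, and $\theta$ is read as $b$.*

**Lemma B.3.** *Let $F$ be a polynomial in $W$, and let $f(\theta)=\mathbb E_{P_\theta}F$. Then $f$ is a polynomial. If $0<\lambda\le1-\sqrt2\|\theta\|$, there are $a_m\ge0$ with $a_0=|f(\theta)|$ and $\sum_{m\ge1}a_m^2\le\operatorname{Var}_{P_\theta}F$ such that*

$$\|f_{\theta,m}\|^2\le\frac{\mu_m}{m!}\lambda^{-2m}a_m^2\le(2/\lambda^2)^ma_m^2.$$

**Lemma B.4.** *Let $r\le1/200$. There is $\kappa\le1+Cr^{1/3}$ with the following property. For $F,f$ as in Lemma B.3 and all $\|\theta\|\le r$, in the weighted model (2.4),*

$$\mathbb E\,\mathcal Rf=f(\theta),\qquad\operatorname{Var}(\mathcal Rf)\le\operatorname{Var}_{P_\theta}F.$$

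**Lemma B.5.** *Let $\tau^{-2}=\kappa(1+2u)$. There is a randomization of (2.2), not depending on $\boldsymbol\theta$, whose output law $\mathsf P'$ satisfies*

$$\int\big(\sqrt{d\mathsf P'}-\sqrt{d\mathsf P}\big)^2\le C\kappa(1\wedge u)^{-7}e^{-u/8}Q(\boldsymbol\theta)+2e^{-n(u\wedge u^2)/4}.$$

*Here $\mathsf P$ is the law of $n$ independent observations from (2.4) with means $\theta_1,\dots,\theta_n$.*

## C Proofs of main results

### C.1 Proof of Theorem 3.1

For a polynomial $F$ of one companion observation, let $f$ be its expectation and put $TF=\mathcal Sf$. By Lemma B.2 and (S.4), $T$ preserves expectations and does not increase variances. It is therefore an $L^2$ contraction with $T1=1$. The laws $N(\theta,\tau^2I)$ with $\|\theta\|\le1$ are bounded by a common multiple of $N(0,2\tau^2I)$. Apply Lemma B.1 with $M=1$. In setting (i), the index $t$ includes the error law. ∎

### C.2 Proof of Theorem 3.2

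The eigenvalues of $I+A(\theta)$ lie in $[1-\sqrt2r,\,1+\sqrt2r]$. So the laws $P_\theta$ are bounded by a common multiple of $N(0,2I)$, as Lemma B.1 requires. It suffices to construct a randomized $F^\sharp$, because averaging over the randomization keeps it in $\mathcal K$ and does not increase its risk. In particular, we may add noise to increase $\tau$.

**Part (i).** Apply Lemma B.1 to $TF=\mathcal Rf$, using Lemma B.4, and project the result onto $\mathcal K$. We obtain a $\mathcal K$-valued statistic $\tilde F$ of the weighted model with $\mathbb E\|\tilde F-a\|^2\le\mathbb E\|F-a\|^2$ for all $a\in\mathcal K$.

Evaluate $\tilde F$ on the output of Lemma B.5. For any function $0\le\ell\le1$, the triangle inequality in $L^2$ gives

$$(\mathbb E_{\mathsf P'}\ell)^{1/2}\le(\mathbb E_{\mathsf P}\ell)^{1/2}+\Big(\int(\sqrt{d\mathsf P'}-\sqrt{d\mathsf P})^2\Big)^{1/2}.$$

Taking $\ell=\|\tilde F-a\|^2$ proves (3.1), since $\kappa$ is bounded.

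**Part (ii).** Put $\lambda=1-\sqrt2r$, $c_0=\lambda^2/8$ and $q=1-\lambda/2$. Then $\sqrt2(r+\sqrt{c_0})=q<1$. Let $\varepsilon=1/(5n^3)$. Choose a positive integer $D=O_r(\log n)$ with $q^{D+1}/(1-q)\le\varepsilon$, and take $\tau^2=c_0/D$.

For a polynomial $F$ of one observation, with expectation $f$, put $f^{\le D}=\sum_{k\le D}f^{(k)}$ and $TF=\mathcal U_\tau f^{\le D}$. This map is linear and fixes constants. Fix $\|\theta\|\le r$ and define the seminorm

$$\mathcal N(g)^2=\sum_{m\le D}\tau^{2m}m!\,\|g_{\theta,m}\|^2\le\sum_mc_0^m\|g_{\theta,m}\|^2.$$

By (S.3), $\|TF\|_{L^2}=\mathcal N(f^{\le D})$. Lemma B.3 at $\theta$ gives $\mathcal N(f)\le\|F\|_{L^2(P_\theta)}$. The binomial expansion and Lemma B.3 at zero give

$$\mathcal N(f^{(k)})\le(r+\sqrt{c_0})^k\|f_{0,k}\|\le q^k\|F\|_{L^2(P_0)}.$$

Summing over $k>D$ and using the Cauchy–Schwarz inequality,

$$\|TF\|_{L^2}\le\|F\|_{L^2(P_\theta)}+\varepsilon\|F\|_{L^2(P_0)}\le(1+\varepsilon)\|F\|_{L^2(\tilde P_\theta)},\qquad\tilde P_\theta=\frac{P_\theta+\varepsilon P_0}{1+\varepsilon}.$$

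Apply Lemma B.1 to the family $(\tilde P_\theta)$ and project onto $\mathcal K$. The laws $\otimes_i\tilde P_{\theta_i}$ and $\otimes_iP_{\theta_i}$ are within $n\varepsilon$ in total variation. Therefore

$$\mathbb E\|F^\sharp-a\|^2\le e^{2n\varepsilon}\big(\mathbb E\|F-a\|^2+n\varepsilon\big)\le\mathbb E\|F-a\|^2+5n\varepsilon.$$

Since $5n\varepsilon=n^{-2}$, the claim follows. ∎

### C.3 Proofs of Corollary 3.3 and (3.2)

The function $R(\tau)$ is nondecreasing, since noise can be added. The upper bounds follow from Theorem 3.1(ii) and projection onto $\mathcal K$. For the lower bound in (a), use Theorem 3.2(i) with $u=C\log((2+\bar Q)/\alpha)$. For (b), use $u=\bar Q^{1/8}\vee n^{-1/4}$. For (c), use Theorem 3.2(ii).

A test $\phi\in[0,1]$, used as an estimator, shows that $R^2\le\mathcal E$. An estimator in $[0,1]$, used as a test, shows that $\mathcal E\le2R$.

Finally, let $\phi$ have total error $1-\gamma$ with $\gamma\ge0$. There is $a\in[0,1]$ such that $\mathbb E\phi\le a-\gamma/2$ under the null and $\mathbb E\phi\ge a+\gamma/2$ under the alternative. The estimator $\frac12+\frac\gamma4(\phi-a)$ has mean squared error at most $\frac14-\frac{\gamma^2}8+\frac{\gamma^2}{16}$. This proves the last inequality in (3.2). ∎

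### C.4 Proof of Proposition 3.4

Take $\nu_i=0$, so that (A.2) also holds. Let $k$ be the largest integer with $(36/r)^{k}\le n^{1/4}$. Then $k\asymp_r\log n$.

For $j=0,1$, let $\pi_j$ be the law of $r\cos((2U+j)\pi/k)$, with $U$ uniform on $\{1,\dots,k\}$. Expanding powers of the cosine shows that the two laws have equal moments of order below $k$. Their $k$th moments $m_0,m_1$ differ by $4(r/2)^k$. Define

$$\mathcal H_j=\Big\{(b_i)\in[-r,r]^n:\ \Big|\frac1n\sum_ib_i^k-m_j\Big|\le(r/2)^k\Big\}.$$

In regression, $n^{-1}\sum_i\mathcal S(b^k)(W_i)$ is unbiased for $n^{-1}\sum_ib_i^k$. By (S.5) below, its standard deviation is at most $18^k/\sqrt n\le n^{-1/4}(r/2)^k$. Hence $\mathcal E\to0$.

Chebyshev's inequality gives $\pi_j^{\otimes n}(\mathcal H_j)\to1$. In the companion model, expand the two one-observation mixture densities in Hermite polynomials. Their total variation distance is at most

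$$\Big(\sum_{l\ge k}\frac{(r/\tau)^{2l}}{l!}\Big)^{1/2}\le\Big(\sum_{l\ge k}\Big(\frac{ec_rr^2\log n}{k}\Big)^l\Big)^{1/2}.$$

This is $o(1/n)$ when $c_r$ is small enough. The $n$-fold products are then $o(1)$ apart, so $\mathcal E\to1$. ∎

### C.5 Proof of Corollary 4.1

We use Theorem 4 and Proposition 3 of Liu, Gao and Samworth (2021). They concern $n$ independent $N(m_i,I_g)$ vectors. The null is that $m_i$ is constant. The alternative is a single $s$-sparse jump $\delta$ at an unknown time $k$, with *energy* $k(n-k)\|\delta\|^2/n\ge\rho^2$. For every $\varepsilon\in(0,1)$:

- one test, not depending on $s$, has total error at most $\varepsilon$ if $\rho^2\ge C_\varepsilon\Lambda(g,n,s)$;
- every test has total error at least $1-\varepsilon$ if $\rho^2\le c_\varepsilon\Lambda(g,n,s)$.

Let $J=(\Sigma^{-1/2})_{\cdot\mathcal G}\,\Omega^{-1/2}$. Then $J^\top J=I_g$ and $J^\top b_i=\Omega^{-1/2}\beta_{i,\mathcal G}/\Psi$.

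**Part (i).** In the reduced companion model, apply their test with $\varepsilon=\alpha/4$ to the vectors $J^\top V_i/23$. Convert it by Theorem 3.1(i), and reject when the result exceeds $1/2$. By Markov's inequality, each error is multiplied by at most four.

**Part (ii).** Suppose a regression test has total error below $1-\alpha$. Restrict both hypotheses to paths $\theta_i=(Jz_i,0)$ with $\|z_i\|\le1/200$ and Gaussian errors. These satisfy (A.2), (A.3) and $Q\le1$.

The construction proving (3.2), followed by Theorem 3.2(i) with $\Delta\le\alpha^2/32$, gives a companion-model test $\phi$. Its noise level $\tau$ depends only on $\alpha$, and its total error on the restricted class is at most $1-\alpha^2/16$.

Now consider the mean problem with $n'=\lceil n^{\zeta/2}\rceil$ observations $U_j\sim N(m_j,I_g)$. Put $B=\lfloor n/n'\rfloor$ and $\Lambda'=\Lambda(g,n',s)\asymp_\zeta\Lambda(g,n,s)$. Transform the data in three steps.

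1. Replace $U_j$ by $U_j-\bar U+Z/\sqrt{n'}$, with one independent standard normal $Z$. The results are independent $N(m_j-\bar m,I_g)$ vectors.
2. By sufficiency, generate from each of them $2B$ independent $N(\tau(m_j-\bar m)/\sqrt{2B},\tau^2I_g)$ vectors. Keep between $B$ and $2B$ of them, so that $n$ remain in total.
3. Embed these by $J$, filling the orthogonal directions and the last coordinate with independent noise of level $\tau$.

A constant mean becomes the zero path. A jump of energy $E$ becomes a path in $H_{1,\mathcal G}(s,\tau\sqrt{E/2})$ with $\|z_i\|^2\le\tau^2E/B$.

Take $\varepsilon=\alpha^2/64$. For $E\le C_\varepsilon\Lambda'$ we have $\|z_i\|^2=O(n^{-\zeta/2})$. So for large $n$, the test $\phi$ applies whenever $2\rho^2/\tau^2\le E\le C_\varepsilon\Lambda'$. Larger energies are detected by the cited test.

The maximum of the two tests thus has total error at most $1-\alpha^2/32$ against all $E\ge2\rho^2/\tau^2$. This contradicts the cited lower bound if $2\rho^2/\tau^2\le c_\varepsilon\Lambda'$. ∎

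## D Proofs of useful lemmas

### D.1 Proof of Lemma B.1

We may treat each coordinate of $F$ separately. If $F$ is a polynomial, apply $T$ to one observation at a time, holding the others fixed. Fubini's theorem gives $\|T^{\otimes n}F\|_{L^2}\le M^n\|F\|_{L^2}$ for every $(t_1,\dots,t_n)$. Constants are fixed, and expectations are preserved if $T$ preserves them.

For bounded $F$, choose polynomials $F_j$ with $\|F_j-F\|_{L^2(\mathsf G^{\otimes n})}\le2^{-j}$. Then $\sum_j\|T^{\otimes n}(F_{j+1}-F_j)\|_{L^2}<\infty$ under every $\otimes_i\mathsf Q_{t_i}$. So $T^{\otimes n}F_j$ converges almost surely and in $L^2$ under each of these laws. Let $\tilde F$ be the pointwise limit where it exists, and zero elsewhere. The conclusions follow by passing to the limit. ∎

### D.2 Proof of Lemma B.2

**Setting (i).** For a symmetric $k$-tensor $t$,

$$\mathcal S\langle t,b^{\otimes k}\rangle=\langle t,H_k(x)\rangle\,\mathrm{He}_k(y)/k!.$$

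Gaussian integration by parts, conditionally on the error, shows that its mean is $\langle t,b^{\otimes k}\rangle$.

We have $\mathrm{He}_k(y)=\mathbb E[(y+\mathrm iZ')^k\mid y]$ and $\|y+\mathrm iZ'\|_{L^q}\le3\sqrt q$. Hence $\|\mathrm{He}_k(y)\|_{L^4}\le(6\sqrt k)^k\le(6\sqrt e)^k\sqrt{k!}$. Hölder's inequality and (S.2) give

$$\|\mathcal S\langle t,b^{\otimes k}\rangle\|_{L^2}\le(6\sqrt{3e})^k\|t\|\le18^k\|t\|.\tag{S.5}$$

Expand $f$ about the true $b$, and apply (S.1) to each Taylor term. Since $\|b\|\le1$,

$$\|\mathcal Sf-f(b)\|_{L^2}\le\sum_{m\ge1}19^m\|f_{b,m}\|\le\big(e^{361/\tau^2}-1\big)^{1/2}\Big(\sum_{m\ge1}\tau^{2m}m!\,\|f_{b,m}\|^2\Big)^{1/2}.$$

For $\tau=23$, the first factor is below one.

**Setting (ii).** Unbiasedness follows by comparing coefficients in

$$\mathbb E_{P_\theta}\exp\big(h^\top x+ty-\|h\|^2/2-t^2/2\big)=\exp\big(t\,h^\top b+t^2\nu/\sqrt2\big).$$

Under $P_0$, distinct monomials have orthogonal images under $\mathcal S$. For $k=|\alpha|+l$, the image of $b^\alpha\nu^l$ has Hermite degree $2k$ and second moment

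$$\frac{2^l(l!)^2\alpha!}{(k+l)!}=\frac{\alpha!\,l!}{k!}\cdot\frac{2^l}{\binom{k+l}l}\le\frac{\alpha!\,l!}{k!}.$$

Thus $\mathcal S\langle t,\theta^{\otimes k}\rangle$ has $L^2(P_0)$ norm at most $\|t\|$. By (S.2), its $L^4(P_0)$ norm is at most $3^k\|t\|$.

Fix $\theta$, and put $G=\mathcal Sf-f(\theta)$ and $N_f^2=\sum_{m\ge1}m!\,\|f_{\theta,m}\|^2$. Apply (S.1) to the Taylor terms of $f$ at $\theta$. The contributions with $k=m$ are orthogonal under $P_0$, and $(1+r)^m-1\le2^mr$. The Cauchy–Schwarz inequality then gives

$$\|G\|_{L^2(P_0)}\le N_f+r\sum_{m\ge1}2^m\|f_{\theta,m}\|\le(1+e^2r)N_f,$$

$$\|G\|_{L^4(P_0)}\le\sum_{m\ge1}4^m\|f_{\theta,m}\|\le e^8N_f.$$

The likelihood ratio $L_\theta=dP_\theta/dP_0$ satisfies

$$\mathbb E_{P_0}(L_\theta-1)^2=\det(I-A(\theta)^2)^{-1/2}-1\le\frac{2r^2}{1-2r^2}.$$

Consequently,

$$\mathbb E_{P_\theta}G^2\le\|G\|_{L^2(P_0)}^2+\|L_\theta-1\|_{L^2(P_0)}\|G\|_{L^4(P_0)}^2\le\tau^2N_f^2.$$

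Since $\tau\ge1$, this proves the claim. ∎

### D.3 Proof of Lemma B.3

Let $\Gamma=I+A(\theta)\succeq\lambda I$ and $\xi=\Gamma^{-1/2}W$. Write $F=\sum_j\langle t_j,H_j(\xi)\rangle$ with symmetric $t_j$, and put $a_m^2=(2m)!\,\|t_{2m}\|^2$. By (S.2), $a_0=|f(\theta)|$ and $\sum_{m\ge1}a_m^2\le\operatorname{Var}_{P_\theta}F$.

Under $P_{\theta+h}$, the vector $\xi$ has covariance $I+\tilde A(h)$, where $\tilde A(h)=\Gamma^{-1/2}A(h)\Gamma^{-1/2}$. Comparing coefficients in $\mathbb E\exp(z^\top\xi-\|z\|^2/2)=\exp(z^\top\tilde A(h)z/2)$ gives

$$f(\theta+h)=\sum_m\mu_m\langle t_{2m},\tilde A(h)^{\otimes m}\rangle.$$

By (2.1), the linear map $h\mapsto\tilde A(h)$ has operator norm at most $\sqrt2/\lambda$. Its $m$th tensor power has operator norm at most $(\sqrt2/\lambda)^m$. Hence

$$\|f_{\theta,m}\|^2\le\mu_m^2(2/\lambda^2)^m\frac{a_m^2}{(2m)!}.$$

It remains to use $(2m)!=2^mm!\,\mu_m$ and $\mu_m\le2^mm!$. ∎

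### D.4 Proof of Lemma B.4

Put

$$\lambda=1-\sqrt2r,\quad\eta=(5r)^{1/3}<0.3,\quad q_0=1-2\eta,\quad q_1=q_0+\frac{3\sqrt2r}\lambda,\quad\kappa=(\lambda q_0)^{-2}.$$

Then $\kappa\le1+Cr^{1/3}$, $q_1-q_0\le\eta^3$ and $q_1\le1-\eta$. Unbiasedness follows from (S.3) and $\mathbb Ew^k=\mu_k$.

Expand $f$ about $\theta$. Split each Taylor term into homogeneous parts by (S.1), and apply (2.5) and (S.3). This gives

$$\mathcal Rf-f(\theta)=\sum_{m\ge1}\ \sum_{0\le j\le k\le m}T_{mkj},$$

where

$$T_{mkj}=(-1)^{m-k}\binom mk\binom kj\frac{\kappa^{-j/2}w^{k-j/2}}{\mu_k}\big\langle f_{\theta,m}[\theta^{m-j}],H_j(Z)\big\rangle.$$

By (S.2) and Lemma B.3,

$$\|T_{mkj}\|_{L^2}\le\binom mk\binom kj\kappa^{-j/2}r^{m-j}\lambda^{-m}a_m\Big(\frac{j!\,\mu_{2k-j}\,\mu_m}{\mu_k^2\,m!}\Big)^{1/2}.$$

Write $d=k-j$. Since $\mu_m/m!\le2^{m-k}\mu_k/k!$,

$$\frac{j!\,\mu_{2k-j}\,\mu_m}{\mu_k^2\,m!}\le2^{m-k}\prod_{l=1}^d\frac{2(j+d+l)}{j+l}\le2^{m-k}2^d\binom{2d}d\le2^{m-k}8^{k-j}.$$

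It follows that

$$\|T_{mkj}\|_{L^2}\le\binom mk\binom kj\kappa^{-j/2}(2\sqrt2r)^{k-j}(\sqrt2r)^{m-k}\lambda^{-m}a_m.$$

By the multinomial theorem, these bounds sum over $(k,j)$ to $q_1^ma_m$. The bound for $j=k=m$ is $q_0^ma_m$, and the terms $T_{mmm}$ are orthogonal to each other. With $v^2=\operatorname{Var}_{P_\theta}F$, we obtain

$$\|\mathcal Rf-f(\theta)\|_{L^2}\le q_0v+v\sum_{m\ge1}(q_1^m-q_0^m)=v\Big(q_0+\frac{q_1-q_0}{(1-q_1)(1-q_0)}\Big).$$

The last factor is at most $1-2\eta+\eta/2<1$. ∎

### D.5 Proof of Lemma B.5

**Step 1 (Construction).** Use independent Brownian bridges to turn each $V_i$ into a process on $[0,1+2u]$ with drift $\theta_i$, diffusion coefficient $\kappa^{-1/2}$ and endpoint $(1+2u)V_i$. Cut this process into a long piece of length $1+u$ and a short piece of length $u$.

Join the long pieces in the order $1,\dots,n$, followed by the short pieces in the order $n,\dots,1$. Denote the resulting time intervals by $J_1,\dots,J_{2n}$ and their drifts by $\tilde\theta_1,\dots,\tilde\theta_{2n}$. The squared successive differences of these drifts sum to $2Q$. By the Cauchy–Schwarz inequality, for every $d\ge1$,

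$$\sum_{i\le2n-d}\|\tilde\theta_{i+d}-\tilde\theta_i\|^2\le2d^2Q.\tag{S.6}$$

Draw independent $w_i\sim\chi_1^2$. Put $t_0=0$ and

$$t_i=\max\{t_{i-1},(1+u)(i-1)\}+w_i,\qquad I_i=(t_i-w_i,t_i].$$

The intervals $I_i$ are disjoint. If $t_n\le(1+2u)n$, let $\tilde V_i$ be the increment of the joined process over $I_i$, divided by $w_i$. Otherwise put $\tilde V_i=0$. The output is $(w_i,\tilde V_i)_{i\le n}$.

**Step 2 (Conditional divergence).** Condition on weights with $t_n\le(1+2u)n$. The $\tilde V_i$ are then independent normal vectors with covariance $(\kappa w_i)^{-1}I$. The mean of $\tilde V_i$ is the average drift on $I_i$, and $I_i$ starts no earlier than $J_i$. By Jensen's inequality, the Kullback–Leibler divergence from the target conditional law is at most

$$\frac\kappa2\sum_{i\le n}\sum_{d=1}^{2n-i}|I_i\cap J_{i+d}|\,\|\tilde\theta_{i+d}-\tilde\theta_i\|^2.\tag{S.7}$$

**Step 3 (Delays).** Let $D_i=t_i-(1+u)i$. Then $D_i=(D_{i-1})_++w_i-1-u$, so

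$$D_i=\max_{1\le l\le i}\sum_{j=l}^i(w_j-1-u).$$

For $\gamma=(1\wedge u)/4$, we have $\log\mathbb Ee^{\gamma(w-1-u)}\le2\gamma^2-\gamma u\le-\gamma u/2$. The maximal inequality for nonnegative supermartingales gives

$$\mathbb P(D_i>z)\le e^{-\gamma z-\gamma u/2},\qquad z\ge0.$$

Every $J_j$ has length at least $u$. Hence

$$\mathbb E|I_i\cap J_{i+d}|\le\mathbb E\big(D_i-(d-1)u\big)_+\le\gamma^{-1}e^{-\gamma ud/2}.$$

Together with (S.6), this bounds the expectation of (S.7) by

$$\kappa Q\gamma^{-1}\sum_{d\ge1}d^2e^{-\gamma ud/2}\le C\kappa(1\wedge u)^{-7}e^{-u/8}Q.$$

Also, $\mathbb P(t_n>(1+2u)n)=\mathbb P(D_n>un)\le e^{-n(u\wedge u^2)/4}$.

**Step 4 (Conclusion).** The weights have the same law under $\mathsf P$ and $\mathsf P'$. So the squared Hellinger distance is the mean of the conditional squared distances. Each of these is at most two, and at most the conditional Kullback–Leibler divergence. Steps 2 and 3 now give the stated bound. ∎
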